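\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Identification without Null Controls in Studies with Nonlinear Factor-structured Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several outcomes share unobserved confounders through a linear factor model, their causal effects are only partially identified. We show that linearity is the cause of this failure. We consider a binary treatment, $m\ge2$ latent factors, and outcomes whose conditional means are smooth functions of the factors and can be separated from the noise. In place of null controls, we ask that on $m+1$ outcomes the treatment preserves the ranking of units by conditional mean. The effects on these outcomes may all be nonzero and heterogeneous. For models given in closed form, we prove that the effects are point identified unless, on some region and on suitable scales, one factor enters all of these outcomes linearly. For almost every smooth model, the effects on all outcomes are identified even if we do not know which outcomes preserve ranks. Neither the count $m+1$ nor the requirement $m\ge2$ can be lowered. For models in general position we find the exact ignorance region. It is indexed by at most $m+1$ sensitivity parameters, and only generalized linear factor models attain this number. Finally, for bounded confounders we show that the effects can be recovered at the same rate as the distributions of the conditional means.
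\end{abstract}

\section{Introduction}

An unobserved confounder that influences many outcomes leaves a trace in their joint distribution. \citet{zheng} turn this observation into a sensitivity analysis. In their linear factor model, the residual covariance reveals the loading matrix $\Gamma$, and the vector of confounding biases lies in the column space of $\Gamma$. The data do not say where in that space it lies. The analyst must either bound the strength of the treatment--confounder relationship or name null control outcomes, on which the treatment has no effect.

\citet{zheng} ask how their analysis extends to more general latent variable models. One would expect a more flexible model to need more sensitivity parameters. In this paper, we show that it typically needs none.

We keep one feature of their model: the treatment does not reorder units by their conditional mean outcome. We call an outcome with this property an \emph{order control}. With $m$ latent factors, the conditional means in each treatment arm lie on an $m$-dimensional surface. The treatment carries one surface to the other by transforming each order control separately. If the surface is a plane, many such maps exist, because a plane can slide along itself. This sliding is the confounding bias of the linear model. We prove that it is essentially the only source of ambiguity.

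Specifically, with $m\ge2$ factors and at least $m+1$ order controls, we 1) prove point identification for every closed-form model in which no factor acts linearly, 2) prove point identification for almost every smooth model, without knowing which outcomes are the order controls, 3) characterize the ignorance region and show that linear factor models have the most sensitivity parameters, and 4) show that the recovery of effects is Lipschitz stable. Section \ref{sec:setup} gives the setting, Section \ref{sec:main} the results, and Section \ref{sec:example} an example. Proofs are in Appendix \ref{sec:theory}.

\subsection{Related Literature}

Most identification results for multiple outcomes assume that some effects vanish. \citet{wang} use null controls or sparsity in a linear factor model, and \citet{du} use control outcomes with nonlinear embeddings. The proxy methods of \citet{miao} and \citet{deaner} also rest on exclusion restrictions. Without such restrictions, \citet{zheng} and \citet{kang} obtain partial identification in linear models.

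The closest result is due to \citet{zhou}. They identify effects from three conditionally independent outcomes when the confounder is categorical and its categories are ordered in the same way under each treatment. An increasing bijection of a finite set is the identity, so in that setting a single ordering aligns the arms. An interval has infinitely many increasing bijections, and Corollary \ref{cor:sharp} shows that no number of orderings suffices for one continuous confounder. Our results show that identification returns in dimension two and above. Monotonicity also yields identification when a pre-treatment period \citep{athey} or an instrument \citep{dhault,torgovitsky} is available. Like the last two papers we iterate increasing maps, but we have no instrument.

Our main tool is the geometry of webs \citep{blaschke,goldberg}, treated by Cartan's method of equivalence \citep{olver}. The invariants in Appendix \ref{sec:lemmas}, Lemma \ref{lem:linear}, and the local versions of Theorem \ref{thm:region}(a,b) are classical in that field. The linear case also appears in post-nonlinear source separation \citep{lyu}. Our contributions are the reduction of causal identification to this geometry, and the global identification and stability theorems. We also borrow a deconvolution argument from \citet{gassiat}, the notion of ``almost every'' from \citet{hunt}, a compactness argument from \citet{breiman}, and standard regularity arguments for functional equations \citep{jarai}.

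\section{Setup}\label{sec:setup}

Let $T$ be a binary treatment with $\pi_t=P(T=t)>0$, let $Y(0),Y(1)\in\R^q$ be integrable potential outcomes, and let $U$ be unobserved. We work within a stratum of any observed covariates. Every model in this paper satisfies the following three assumptions.

\begin{assumption}[Latent unconfoundedness] $Y(t)$ is independent of $T$ given $U$.\end{assumption}
\begin{assumption}[Latent positivity] $0<P(T=1\mid U)<1$ almost surely.\end{assumption}
\begin{assumption}[SUTVA] The observed outcome is $Y=Y(T)$.\end{assumption}

We call $S(t)=\mu_t(U):=E[Y(t)\mid U]$ the \emph{signal} under treatment $t$. The vector of population average treatment effects is
\[
\tau=E[S(1)-S(0)].
\]
Let $\nu_t$ be the law of $S(t)$ given $T=t$. Two laws are \emph{equivalent} if they have the same null sets. Positivity implies that
\begin{equation}\label{eq:pos}
\text{the unconditional law of $S(t)$ is equivalent to $\nu_t$.}
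\end{equation}
Throughout, smooth means $C^\infty$. A \emph{link} is a smooth function with positive derivative on an open interval. A tuple of links acts on a vector coordinate by coordinate.

\section{Identification with Multiple Outcomes}\label{sec:main}

\subsection{A Nonlinear Model with Factor Confounding}

We suppose that in the true model $U$ has a positive density on a connected open set $\cU\subset\R^m$, and that
\begin{equation}\label{eq:model}
\mu_{jt}(u)=h_{jt}(v_{jt}(u)),\qquad j=1,\dots,q,\quad t=0,1,
\end{equation}
for smooth \emph{indices} $v_{jt}$ and links $h_{jt}$. The indices, the links, the density and the propensity score are all unknown. The dimension $m$ counts every latent factor, whether or not it influences the treatment.

\citet{zheng} assume that $\Gamma$ is identified up to rotation, so that the covariance of the signal can be separated from that of the noise. Our counterpart concerns the whole distribution.

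\begin{assumption}[Factor confounding]\label{asm:factor}
Within the class of models under consideration, the law of $(T,Y)$ determines $\nu_0$ and $\nu_1$.
\end{assumption}

This assumption concerns each arm separately and says nothing about how the arms are related.

\begin{proposition}\label{prop:noise}
Assumption \ref{asm:factor} holds in each of the following classes.
\begin{enumerate}
\item[(a)] Given $(T,U)$, the outcomes are independent Poisson variables.
\item[(b)] $Y=S(T)+\epsilon$, where, given $T$, the coordinates of $\epsilon$ have mean zero and are independent of each other and of $U$, with unknown laws that may depend on $T$. Under each $\nu_t$, the signal is bounded and each coordinate is a function of the others.
\item[(c)] The noise is as in (b). Under each $\nu_t$, the signal is sub-Gaussian and each coordinate is a function of any $\lceil q/2\rceil-1$ others.
\end{enumerate}
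\end{proposition}

Case (c) contains the Gaussian linear factor model when $q\ge2m+1$ and any $m$ rows of $\Gamma$ are independent, which is the range covered by \citet{anderson}. It also contains the models obtained from it by perturbing $\Gamma u$ with functions of sufficiently small Lipschitz constant.

We call a model a \emph{rival} if it has the same law of $(T,Y)$ and the same $\nu_0,\nu_1$ as the true model, and we mark its components with a tilde. Under Assumption \ref{asm:factor}, every observationally equivalent model is a rival. A rival need not satisfy \eqref{eq:model}, and its confounder may take values in any space.

\subsection{Order Control Outcomes}

\begin{definition}[Order control]
Outcome $j$ is an \emph{order control} if $S_j(1)=g_j(S_j(0))$ almost surely for some unknown link $g_j$.
\end{definition}

A null control is the case $g_j(s)=s$. In the model of \citet{zheng}, every outcome is an order control, with $g_j(s)=s+\tau_j$. The definition restricts conditional means only, so realized outcomes may change rank.

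In \eqref{eq:model}, outcome $j$ is an order control whenever $v_{j0}=v_{j1}=:v_j$. Except in Theorem \ref{thm:generic}, we fix a set $\cC$ of $c$ such outcomes and write $v=(v_j)_{j\in\cC}$ and $V=v(U)$. A \emph{$\cC$-rival} is a rival in which the outcomes in $\cC$ are order controls.

\begin{definition}[Linear confounder]
The indices $v$ have a \emph{linear confounder} if, on some nonempty open subset of $\cU$, there are smooth coordinates $x_1,\dots,x_m$, links $\ell_j$, constants $\gamma_j$ and functions $r_j$ such that
\begin{equation}\label{eq:linear}
\ell_j(v_j)=\gamma_jx_1+r_j(x_2,\dots,x_m)\qquad\text{for every }j\in\cC.
\end{equation}
\end{definition}

Suppose that \eqref{eq:linear} holds on all of $\cU$, with $x_1$ ranging freely over $\R$. Shifting $x_1$ among the treated then has the same observable consequences as changing each $g_j$ with $\gamma_j\ne0$. A linear confounder is therefore a real obstruction to identification.

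\subsection{Point Identification}

We say that a set or function has \emph{closed form} if it is definable in the real field with exponentiation. This includes everything built from polynomials, exponentials and logarithms by arithmetic and composition, such as polynomial factor models and finite logistic or softplus networks.

\begin{theorem}\label{thm:closed}
Let $m\ge2$ and $c\ge m+1$. Suppose that $\cU$ and $v$ have closed form, and that any $m$ of the gradients $\nabla v_j$, $j\in\cC$, are linearly independent almost everywhere. If $v$ has no linear confounder, then every $\cC$-rival has the same law of $(T,S_\cC(0),S_\cC(1))$ as the true model. In particular, $\tau_j$ is identified for each $j\in\cC$. It is also identified for every other outcome whose two signals are functions of $V$.
\end{theorem}

Only the true indices and their domain need to have closed form, and the analyst need not know that form. The restriction does not apply to the links, the density of $U$, the propensity score or the rivals.

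Theorem \ref{thm:closed} requires us to name the order controls. For almost every smooth model this too is unnecessary.

\begin{theorem}\label{thm:generic}
Let $m\ge2$ and $q\ge m+1$. Fix any smooth functions $v_{jt}$ and any smooth $\omega>0$ on $\cU$. For Lebesgue-almost every tuple $(P_1,\dots,P_q)$ of polynomials of degree at most $11$, the following holds. In every model with
\[
\mu_{jt}=h_{jt}(v_{jt}+\omega P_j),
\]
whatever its links, confounder density and propensity score, every rival with at least $m+1$ order controls has the same law of $(T,S(0),S(1))$ as the true model.
\end{theorem}

The perturbation is common to both arms, so it preserves the equalities $v_{j0}=v_{j1}$. The number $m$ is itself identified in these models, as the largest number of signals that have a joint density. Thus all $q$ effects are identified as soon as \emph{some} $m+1$ outcomes are order controls. The other outcomes may have arbitrary treatment--confounder interactions.

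Two further consequences are worth noting. First, the assumption can be checked from the population distribution: if such a model has fewer than $m+1$ order controls, then so does every rival. Second, taking $v_{jt}$ linear and $\omega(u)=e^{-|u|^2}$ shows that arbitrarily small perturbations of the linear factor model are point identified.

\subsection{The Exact Ignorance Region}

We now describe what can be learned from a model that need not be generic or of closed form. Let $I_j$ be the interior of the convex hull of the support of $V_j$, and let $I=\prod_{j\in\cC}I_j$.

\begin{assumption}[General position]\label{asm:gp}
The map $v$ is an embedding, and any $m$ of its gradients are linearly independent at every point. The closure of $v(\cU)$ in $I$ is a topological manifold, with possibly empty boundary, whose interior is $v(\cU)$.
\end{assumption}

We say that the confounders are \emph{regularly bounded} if, in addition, $\cU$ is a bounded domain with smooth boundary, and $v$ extends to an embedding of a neighborhood of $\overline\cU$ on which any $m$ gradients are independent.

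A \emph{symmetry} is a diffeomorphism $\phi$ of $\cU$ such that $v_j\circ\phi=f_j\circ v_j$ for links $f_j$, $j\in\cC$. The symmetries form a group $G$. For $\phi\in G$, define
\[
\tau(\phi)=\pi_0E\big[\mu_1(\phi(U))-\mu_0(U)\mid T=0\big]+\pi_1E\big[\mu_1(U)-\mu_0(\phi^{-1}(U))\mid T=1\big]
\]
whenever the integrands are integrable.

\begin{theorem}\label{thm:region}
Under Assumption \ref{asm:gp}, the set of effect vectors of $\cC$-rivals is exactly $\{\tau(\phi):\phi\in G\}$. If $m\ge2$ and $c\ge m+1$, then:
\begin{enumerate}
\item[(a)] $G$ is a Lie group of dimension at most $m+1$.
\item[(b)] Its dimension is $m+1$ if and only if there are links $\ell_j$, vectors $\Gamma_j$ and a diffeomorphism $x:\cU\to\R^m$ with $\ell_j(v_j)=\Gamma_j^\top x$ for all $j\in\cC$. In that case $G=\{x\mapsto sx+b:s>0,\ b\in\R^m\}$.
\item[(c)] If the confounders are regularly bounded, then $G$ is trivial and all $q$ effects are identified.
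\end{enumerate}
\end{theorem}

Although each $g_j$ is an unknown function, $m+1$ numbers suffice to index the sensitivity analysis. For $\mu_t(u)=t\tau+\Gamma u$ on $\R^m$, the ignorance region is $\tau+\operatorname{col}(\Gamma)$. This is the region of \citet{zheng} when their sensitivity vector is unrestricted. Part (b) shows that, up to links, theirs is the only model with the full number of parameters. The next result shows that both of our thresholds are sharp.

\begin{corollary}\label{cor:sharp}
Under Assumption \ref{asm:gp}, suppose that either $m=1$, or $c=m$ and $v(\cU)=I$. Then, for each $j\in\cC$, the ignorance region for $\tau_j$ contains the entire worst-case interval
\[
E[(2T-1)Y_j]+\big(\pi_0\inf\mu_{j1}-\pi_1\sup\mu_{j0},\ \ \pi_0\sup\mu_{j1}-\pi_1\inf\mu_{j0}\big).
\]
\end{corollary}

A second factor helps because it lets us move along the signal surface while holding one signal fixed. Doing so compares the slope of one effect curve at many points with the slope of another at a single point.

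\subsection{Robustness}

The proofs of Theorems \ref{thm:closed} and \ref{thm:generic} use high-order derivatives, which might suggest that the effects are very sensitive to errors in the signal laws. In fact the dependence is Lipschitz.

Absorb $h_{j0}$ into $v_j$, so that $S_\cC(0)=V$ and $S_\cC(1)=g(V)$. Let $M_0=v(\overline\cU)$ and $M_1=g(M_0)$. Let $\mathcal F_L$ be the set of $c$-tuples of functions on $\R$ whose difference quotients lie in $[1/L,L]$, and let $\|\cdot\|$ be the norm of $L^2(\cU,du)$.

\begin{theorem}\label{thm:stable}
Let $m\ge2$ and $c\ge m+1$. Suppose that the confounders are regularly bounded, that each $g_j$ is a link on a neighborhood of $\overline{I_j}$, and that $v$ has no linear confounder. For each $L$ there is a constant $K$ such that, for all $f\in\mathcal F_L$,
\begin{equation}\label{eq:stable}
\|f(v)-g(v)\|\le K\Big(\big\|\dist(f(v),M_1)\big\|+\big\|\dist(f^{-1}(g(v)),M_0)\big\|\Big).
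\end{equation}
\end{theorem}

Nonlinearity is needed here even though Theorem \ref{thm:region}(c) does not need it. In a linear model, a shift of size $\delta$ along the plane makes the left side of order $\delta$ and the right side of order $\delta^{3/2}$.

The inequality leads to an estimator. Let $\hat\nu_t$ estimate the $\cC$-marginal $\nu_t^\cC$ of $\nu_t$. Write $W_2$ for the Wasserstein distance and $f_\#$ for pushforward, and let $d_\Lambda(\alpha,\beta)$ be the infimum of $W_2(\alpha,\rho)$ over probability measures $\rho\le\Lambda\beta$. Define
\begin{align*}
\hat g&\in\operatorname*{arg\,min}_{f\in\mathcal F_L}\ \big\{d_\Lambda(f_\#\hat\nu_0,\hat\nu_1)+d_\Lambda(f^{-1}_\#\hat\nu_1,\hat\nu_0)\big\},\\
\hat\tau_\cC&=\pi_0\int(\hat g(s)-s)\,d\hat\nu_0(s)+\pi_1\int(s-\hat g^{-1}(s))\,d\hat\nu_1(s).
\end{align*}

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:stable}, suppose that $g$ extends from $\overline I$ to a member of $\mathcal F_L$. Suppose that the densities of $U$ in the two arms are bounded above and away from zero, with ratio in $[1/\Lambda,\Lambda]$. Then there is a constant $K'$ such that, for all $\hat\nu_0,\hat\nu_1$ with finite second moments,
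\[
|\hat\tau_\cC-\tau_\cC|\le K'\max_tW_2(\hat\nu_t,\nu_t^\cC).
\]
\end{corollary}

Any rate of convergence for the signal laws therefore carries over to the effects. The corollary also covers approximate order controls. If the true signals are within $\delta$ in $L^2$ of those of a model satisfying its conditions, the additional error is $O(\delta)$.

\section{An Example with Three Outcomes}\label{sec:example}

Let $\cU=\R^2$, and let three conditionally independent counts be Poisson with means $h_{jT}(v_j(U))$, where
\[
v_1=u_1,\qquad v_2=u_2,\qquad v_3=u_1+u_2+\varepsilon u_1u_2^2 .
\]
When $\varepsilon=0$, Theorem \ref{thm:region} gives an ignorance region indexed by three parameters. We show that for every $\varepsilon>0$ all three effects are identified.

By Theorem \ref{thm:closed}, it suffices to exclude a linear confounder. If \eqref{eq:linear} held, each $\partial v_j/\partial x_1$ would be a function $\xi_j$ of $v_j$ alone. On some rectangle we would then have
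\[
\xi_1(u_1)(1+\varepsilon u_2^2)+\xi_2(u_2)(1+2\varepsilon u_1u_2)=\xi_3(v_3),\qquad(\xi_1,\xi_2)\ne0.
\]
Differentiating twice in $u_1$ gives $\xi_1''(u_1)=\xi_3''(v_3)(1+\varepsilon u_2^2)$. Suppose that $\xi_1''\ne0$ somewhere, and put $A=\log|\xi_1''|$. Taking logarithmic derivatives in $u_1$ and in $u_2$ and eliminating $\xi_3$ gives $A'(u_1)(1+2\varepsilon u_1u_2)=-2\varepsilon u_2$, which cannot hold on an interval of $u_2$.

Hence $\xi_1=\alpha_0+\alpha_1u_1$ and $\xi_3=\beta_0+\beta_1v_3$. Comparing powers of $u_1$ gives the polynomial identities
\[
\xi_2=\beta_0+\beta_1u_2-\alpha_0(1+\varepsilon u_2^2),\qquad 2\varepsilon u_2\,\xi_2=(\beta_1-\alpha_1)(1+\varepsilon u_2^2).
\]
The second forces $\beta_1=\alpha_1$ and $\xi_2=0$. The first then forces all four constants to vanish, a contradiction.

A curved signal surface is not enough for this conclusion. If instead $v_3=u_1+u_2+\varepsilon u_1u_2$ on $\cU=(-1/\varepsilon,\infty)^2$, the links $\log(1+\varepsilon v_j)$ make the model linear, and all three sensitivity parameters remain.

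\section{Discussion}

In a linear factor model, multiple outcomes reveal how the confounders affect the outcomes but not how they affect the treatment. We have shown that in nonlinear models they typically reveal both. Preservation of ranks, which the linear model already assumes, then does the work usually assigned to null controls.

There are several limitations. We use the full signal distribution, and so need more than the uncorrelated errors that suffice for a second-moment analysis. Proposition \ref{prop:noise} does not cover binary outcomes. Estimating the signal laws is a deconvolution problem whose nonparametric rate can be logarithmic, and we do not claim that Corollary \ref{cor:rate} gives the optimal rate for $\tau$. Finally, the constant in Theorem \ref{thm:stable} grows as the model approaches a linear one, where a sensitivity analysis remains necessary. Confidence regions that adapt between the two regimes are a natural next step.

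\appendix
\section{Theory}\label{sec:theory}

\subsection{Proof of Proposition \ref{prop:noise}}

\begin{proof}
We work within one arm. In case (a), $E\prod_j(1-z_j)^{Y_j}=Ee^{-z^\top S}$ for $z\in(0,1)^q$, and this determines the law of $S$.

In cases (b) and (c), let $S$ and $\tilde S$ be the signals of two models with the same law of $Y$. The transforms $\Psi(z)=Ee^{z^\top S}$ and $\Psi_j(z_j)=Ee^{z_jS_j}$ are entire, and so are those of $\tilde S$. Near the origin, divide the joint characteristic function of $Y$ by the product of its marginal characteristic functions. The noise cancels, and analytic continuation gives
\begin{equation}\label{eq:entire}
\Psi(z)\prod_j\tilde\Psi_j(z_j)=\tilde\Psi(z)\prod_j\Psi_j(z_j),\qquad z\in\mathbb C^q.
\end{equation}
Fix $j$ and $z_j=\zeta$. Since $S_j$ is a function of $S_{-j}$, the map $z_{-j}\mapsto\Psi(z)$ is the Laplace transform of a nonzero complex measure, so it is not identically zero. The same holds for $\tilde\Psi$. Choose $z_{-j}$ at which these two functions and all the other marginal transforms are nonzero. Then \eqref{eq:entire} shows that $\Psi_j$ and $\tilde\Psi_j$ vanish to the same order at $\zeta$.

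Both have order at most two, equal one at zero, and have the same derivative $EY_j$ there. By Hadamard's factorization theorem, $\Psi_j(\zeta)=\tilde\Psi_j(\zeta)e^{b_j\zeta^2/2}$ with $b_j$ real. In case (b) the orders are at most one, so $b_j=0$ and $\Psi=\tilde\Psi$.

In case (c), let $A=\{j:b_j<0\}$ and $B=\{j:b_j>0\}$. By \eqref{eq:entire}, $S+Z_A$ and $\tilde S+Z_B$ have the same law, where $Z_A$ and $Z_B$ add independent $N(0,|b_j|)$ noise to the indicated coordinates. By symmetry assume $|A|\ge|B|$, so that $|B|\le\lfloor q/2\rfloor$. If there is a $j\in A$, choose $\lceil q/2\rceil-1$ other coordinates outside $B$. Coordinate $j$ is a function of these in $\tilde S+Z_B$, but not in $S+Z_A$. Hence $A=B=\emptyset$.
\end{proof}

\subsection{Preliminary Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:rival}
Suppose that $\nabla v_j\ne0$ almost everywhere for $j\in\cC$. For a $\cC$-rival with links $\tilde g_j$, each $f_j=h_{j1}^{-1}\circ\tilde g_j\circ h_{j0}$ is a link from $I_j$ onto itself, and $f(V)$ and $V$ have equivalent laws.
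\end{lemma}

\begin{proof}
Let $\tilde V_j=h_{j0}^{-1}(\tilde S_j(0))$, so that $f_j(\tilde V_j)=h_{j1}^{-1}(\tilde S_j(1))$. By \eqref{eq:pos}, applied to both models, $\tilde V$ and $f(\tilde V)$ both have laws equivalent to that of $V$. Hence so does $f(V)$. Since $V_j$ has no atoms, $I_j$ is the smallest open interval that carries its law. So the domain of $f_j$ contains $I_j$, and $f_j(I_j)=I_j$.
\end{proof}

The next lemma turns a match between values into a match between derivatives.

\begin{lemma}\label{lem:match}
Let $w$ and $\bar w$ be smooth maps from an open set $R\subset\R^m$ to $\R^k$, each with independent gradients in its first $m$ coordinates. Let $f$ be a tuple of links. For almost every $u\in R$ the following holds. If $\bar u\in R$ and $\bar w(\bar u)=f(w(u))$, then there is a local diffeomorphism $\phi$ with $\phi(u)=\bar u$ such that $\bar w\circ\phi$ and $f\circ w$ have the same Taylor series at $u$.
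\end{lemma}

\begin{proof}
Cover $R$ by countably many balls $B$ on which the first $m$ coordinates of $\bar w$ are injective. For each $B$, the first $m$ coordinates of the equation $\bar w(\phi(u))=f(w(u))$ define a local diffeomorphism $\phi$ from an open subset of $R$ into $B$. If $u$ is matched to some $\bar u\in B$, then $\bar u=\phi(u)$ and the smooth map $\bar w\circ\phi-f\circ w$ vanishes at $u$.

The set where a smooth function vanishes and its gradient does not is a hypersurface, hence null. By induction, all derivatives of a smooth function vanish almost everywhere on its zero set. Taking the union of the exceptional sets over $B$ proves the lemma.
\end{proof}

\paragraph{Invariants.} Let $m\ge2$ and $c\ge m+1$. Let $w=(w_0,\dots,w_{c-1})$ be smooth on an open set $R\subset\R^m$, with any $m$ differentials independent. There are unique smooth functions $a_0=1,a_1,\dots,a_m$ with
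\begin{equation}\label{eq:normal}
\sum_{j=0}^ma_j\,dw_j=0,
\end{equation}
and none of them vanishes anywhere. On $\mathcal B=R\times(0,\infty)$, with points $(u,s)$, define the one-forms
\[
\theta_j=s\,a_j\,dw_j\quad(1\le j\le m),\qquad\theta_0=d\log|sa_1|-b_1\theta_1,
\]
where $d\log|a_1/a_2|=\sum_{i=1}^mb_i\theta_i$. These $m+1$ forms are a \emph{coframe}, that is, a basis of covectors at each point.

We have $d\theta_j=d\log|sa_j|\wedge\theta_j$ for $j\ge1$. It follows that $\theta_0$ is the unique one-form satisfying
\begin{equation}\label{eq:theta}
d\theta_1=\theta_0\wedge\theta_1,\qquad d\theta_2-\theta_0\wedge\theta_2\in\operatorname{span}\{\theta_i\wedge\theta_2:i\ge3\}.
\end{equation}
Indeed, the first condition determines it up to a multiple of $\theta_1$, and the second determines that multiple.

Let $X_0,\dots,X_m$ be the dual vector fields, so that $X_0=s\,\partial/\partial s$. Write
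\[
[X_a,X_b]=\sum_e\kappa_{ab}^eX_e,\qquad dw_j=\sum_{i=1}^m\lambda_{ji}\theta_i\quad(j>m).
\]
The $\lambda_{ji}$ never vanish. The \emph{invariants} of $w$ are the functions $\kappa^e_{ab}$ and $\lambda_{ji}/\lambda_{j1}$, together with all their iterated derivatives along the $X_a$. Each is a fixed rational expression in $s$ and finitely many derivatives of $w$.

Suppose that $\bar w\circ\phi=f\circ w$ for a local diffeomorphism $\phi$ and links $f_j$, and put $\sigma=f_0'(w_0)>0$. Pulling back the relation \eqref{eq:normal} for $\bar w$ and using its uniqueness gives
\begin{equation}\label{eq:slopes}
\bar a_j(\phi(u))\,f_j'(w_j(u))=\sigma(u)\,a_j(u),\qquad0\le j\le m.
\end{equation}
Hence the \emph{lift}
\begin{equation}\label{eq:lift}
\Phi(u,s)=(\phi(u),s/\sigma(u))
\end{equation}
pulls $\bar\theta_j$ back to $\theta_j$ for $j\ge1$. By \eqref{eq:theta} the same holds for $j=0$. It also pulls each $d\bar w_j$ back to a multiple of $dw_j$. It therefore pulls each invariant of $\bar w$ back to the corresponding invariant of $w$.

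\begin{lemma}\label{lem:linear}
In this setting, $w$ has a linear confounder in either of the following cases.
\begin{enumerate}
\item[(i)] On some open set there is a smooth vector field $X$, not identically zero, with $Xw_j=\xi_j(w_j)$ for smooth functions $\xi_j$ and all $j$.
\item[(ii)] For some nonempty open $O\subset R$, the differentials of the invariants span a space of dimension at most $m$ at every point of $O\times(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Pass to a smaller open set on which $X\ne0$ and each $\xi_j(w_j)$ is either nowhere zero or identically zero. Choose a coordinate box in it with $X=\partial/\partial x_1$. Let $\ell_j$ be an antiderivative of $1/|\xi_j|$ in the first case and the identity in the second. Then $\partial\ell_j(w_j)/\partial x_1$ is constant, which is \eqref{eq:linear}.

(ii) Work near a point where that dimension is largest. There the common kernel $\mathcal E$ of the differentials of the invariants is a smooth subbundle of the tangent bundle, of rank at least one. Define a linear connection by $\nabla_{X_a}Z=[X_a,Z]$. If $Z$ is a section of $\mathcal E$ and $F$ is an invariant, then $[X_a,Z]F=X_a(ZF)-Z(X_aF)=0$. So $\nabla$ restricts to $\mathcal E$. By the Jacobi identity, its curvature on $\mathcal E$ is
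\[
[[X_a,X_b],Z]-\sum_e\kappa^e_{ab}[X_e,Z]=-\sum_e(Z\kappa^e_{ab})X_e=0.
\]
Thus $\mathcal E$ has a nowhere vanishing local parallel section $Z$. This field commutes with every $X_a$, so its flow preserves the coframe, and it annihilates the invariants.

Because $Z$ commutes with $s\,\partial/\partial s$, it projects to a local vector field $X$ on $R$. If $X$ vanished identically, then $Z=yX_0$ for some function $y$, and $0=\mathcal L_Z\theta_1=y\theta_1$ would give $Z=0$. So $X$ is not identically zero. The flow of $Z$ preserves a nonvanishing multiple of each $dw_j$, namely $\sum_{i\ge1}\theta_i$ for $j=0$, $\theta_j$ for $1\le j\le m$, and $dw_j/\lambda_{j1}$ for $j>m$. Hence $d(Xw_j)$ is a multiple of $dw_j$, so $Xw_j$ is locally a smooth function of $w_j$. Now apply (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:closed}}

\begin{proof}
Fix a $\cC$-rival and let $f$ be as in Lemma \ref{lem:rival}. Let $R$ be the open set on which any $m$ gradients of $v$ are independent. It has full measure and closed form. Every iterate $f^n(V)$ has a law equivalent to that of $V$. So for almost every $u$ and all $n\ge1$, there is a point $u_n\in R$ with $v(u_n)=f^n(v(u))$.

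Let $O$ be any nonempty open subset of $R$. Since there is no linear confounder, Lemma \ref{lem:linear}(ii) provides a vector $F$ of $m+1$ invariants whose differential is invertible at some point of $O\times(0,\infty)$. It is then invertible on $O_1\times\{s\}$ for some $s$ and some nonempty open $O_1\subset O$. Choose $u\in O_1$ for which all the $u_n$ exist and the conclusion of Lemma \ref{lem:match} holds for every $f^n$, with $w=\bar w=v$. Let $\phi_n$ be the resulting local diffeomorphisms.

The tuples $v\circ\phi_n$ and $f^n\circ v$ have the same Taylor series at $u$, so their invariants agree to all orders at each point above $u$. By \eqref{eq:lift}, the invariants of each tuple are those of $v$ composed with a local diffeomorphism of $\mathcal B$. With $s_n=s/(f_0^n)'(v_0(u))$, it follows that every point $(u_n,s_n)$ belongs to
\[
A=\{p\in\mathcal B:F(p)=F(u,s),\ dF(p)\text{ is invertible}\}.
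\]
This set is discrete by the inverse function theorem. It has closed form, because closed form is preserved by differentiation and arithmetic. The real exponential field is o-minimal \citep{wilkie}, so every closed-form set has finitely many connected components. Hence $A$ is finite.

The sequence $f^n(v(u))=v(u_n)$ therefore takes finitely many values. An orbit of an increasing map is either constant or strictly monotone, so $f(v(u))=v(u)$. As $O$ was arbitrary, this holds on a dense subset of $R$. Since $v(R)\subset I$, it holds on all of $R$ by continuity.

Thus $\tilde g=g$ almost everywhere. The law of $(T,S_\cC(0),S_\cC(1))$ is determined by $\pi_1,\nu_0,\nu_1$ and $g$, which proves the first claim. If $S_k(t)$ is a function of $V$, then it is a function of $S_\cC(t)$. That function is determined by $\nu_t$, and by \eqref{eq:pos} the rival obeys the same relation almost surely. This proves the last claim.
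\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

\begin{proof}
For a set $D$ of $m+1$ outcomes, write $w=(v_{j0}+\omega P_j)_{j\in D}$ and $\bar w=(v_{j1}+\omega P_j)_{j\in D}$. Say that $\bar u$ \emph{mimics} $u$ if $\bar w\circ\phi$ and $f\circ w$ have the same Taylor series at $u$, for some links $f_j$ and some local diffeomorphism $\phi$ with $\phi(u)=\bar u$.

\emph{Step 1: for almost every $P$, almost no point is mimicked by another point.} Fix $D$ and $u$, and let $N=\binom{m+5}{5}$. Let $\psi:\R^m\to\R^m$ range over polynomial maps of degree at most five with $\psi(0)=0$. Let $Q_j$, $j\in D$, range over univariate polynomials of degree at most five. For $\bar u\ne u$, let $H(P,\bar u,\psi,Q)\in\R^{(m+1)N}$ list the Taylor coefficients up to order five, at $z=0$, of
\[
\bar w_j(\bar u+z)-Q_j\big(w_j(u+\psi(z))\big),\qquad j\in D.
\]
If $\bar u$ mimics $u$, then $H=0$ when $\psi$ and $Q_j$ are the Taylor polynomials of $\phi^{-1}(\bar u+\cdot)-u$ and $f_j$.

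The map $H$ is a submersion. To see this, let $\lambda$ be an affine function with $\lambda(u)=0$ and $\lambda(\bar u)=1$, and add $\lambda^6R_j$ to $P_j$, where $\deg R_j\le5$. This leaves the coefficients of $w_j$ at $u$ unchanged up to order five. It changes those of $\bar w_j$ at $\bar u$ arbitrarily, because $\omega\lambda^6$ is nonzero at $\bar u$.

The variables $(\bar u,\psi,Q)$ have total dimension $m+m(N-1)+6(m+1)$. Hence $H^{-1}(0)$ is empty or a manifold whose dimension falls short of that of $P$ by $N-6(m+1)$. This number is positive, since
\[
\frac N{m+1}=\frac{(m+2)(m+3)(m+4)(m+5)}{120}\ge7\qquad\text{for }m\ge2.
\]
So the projection of $H^{-1}(0)$ to the space of $P$ is null. The set of pairs $(P,u)$ for which $H$ has a zero is $\sigma$-compact, and Fubini's theorem completes the step.

For fixed $u$, the determinant of any $m$ gradients of $w$, or of $\bar w$, is a nonzero polynomial in $P$. By Fubini's theorem again, for almost every $P$ the open set $R$ where none of these determinants vanishes has full measure. Fix $P$ with both properties for every $D$. This choice does not involve the links or the law of $(T,U)$.

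\emph{Step 2: identification.} Take a rival and a set $D$ of $m+1$ of its order controls. Put $f_j=h_{j1}^{-1}\circ\tilde g_j\circ h_{j0}$ on the interval where it is defined. By Lemma \ref{lem:match} and Step 1, there is a $\sigma$-compact set $R_0\subset R$ of full measure such that
\begin{equation}\label{eq:unique}
u,\bar u\in R_0\ \text{ and }\ \mu_{j1}(\bar u)=\tilde g_j(\mu_{j0}(u))\text{ for all }j\in D\quad\Longrightarrow\quad\bar u=u.
\end{equation}
By \eqref{eq:pos}, almost surely $\tilde S(0)\in\mu_0(R_0)$ and $\tilde S(1)\in\mu_1(R_0)$. By \eqref{eq:unique}, any preimage of the first in $R_0$ equals any preimage of the second. So both have the same unique preimage $U^*$, and $\tilde S(t)=\mu_t(U^*)$ for $t=0,1$.

In particular, $\nu_t$-almost every point has a unique preimage in $R_0$. This preimage is a Borel function of the point, because $R_0$ is $\sigma$-compact. Given $T=t$, both $U^*$ and $U$ are obtained by applying that function to a variable with law $\nu_t$. Therefore $(T,U^*)$ and $(T,U)$ have the same law, which proves the theorem.
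\end{proof}

\subsection{Proof of Theorem \ref{thm:region} and Corollary \ref{cor:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:region}]
\emph{The ignorance region.} Take a $\cC$-rival and let $f$ be as in Lemma \ref{lem:rival}. It is a diffeomorphism of $I$ that preserves the null sets of the law of $V$. It therefore preserves the support of this law in $I$, and hence the manifold interior $v(\cU)$ of that support. So $\phi=v^{-1}\circ f\circ v$ belongs to $G$.

By \eqref{eq:pos}, $\tilde S(t)\in\mu_t(\cU)$ almost surely. The maps $\mu_t$ are injective because $v$ is. Writing $\tilde S(0)=\mu_0(U^*)$, the order controls force $\tilde S(1)=\mu_1(\phi(U^*))$. Given $T=0$, $U^*$ has the law of $U$ given $T=0$. Given $T=1$, $\phi(U^*)$ has the law of $U$ given $T=1$. The effect vector of the rival is therefore $\tau(\phi)$.

Conversely, take $\phi\in G$ for which $\tau(\phi)$ is defined. Let $\tilde U=U$ if $T=0$ and $\tilde U=\phi^{-1}(U)$ if $T=1$. Its density is positive almost everywhere in both arms, so positivity holds. Given $\tilde U=u$, and independently of $T$, draw $\tilde Y(0)$ from the law of $Y(0)$ given $U=u$, and $\tilde Y(1)$ from the law of $Y(1)$ given $U=\phi(u)$. This is a $\cC$-rival with effect $\tau(\phi)$. It has the same noise as the true model, so it belongs to the same class in Proposition \ref{prop:noise}.

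(a) We use the following result \citep[Theorem I.3.2]{kobayashi}. The diffeomorphisms that preserve a coframe on a connected manifold form a Lie transformation group $\mathcal A$, and each orbit map embeds $\mathcal A$ as a closed submanifold. Apply this to $\mathcal B=\cU\times(0,\infty)$, so that $\dim\mathcal A\le m+1$. The lift \eqref{eq:lift} identifies $G$ with a subgroup of $\mathcal A$, and it remains to show that this subgroup is closed.

A limit of lifts has the form \eqref{eq:lift} for some diffeomorphism $\phi$ and some function $\sigma$. Both $\phi$ and $\phi^{-1}$ preserve each relation $v_j(u)\le v_j(\bar u)$, so $v_j\circ\phi=f_j\circ v_j$ for an increasing bijection $f_j$. Since $v_j$ is a submersion, $f_j$ and its inverse are smooth. Thus $\phi\in G$. Preservation of $\theta_1$ then identifies $\sigma$ with the function in \eqref{eq:slopes}, so the limit is the lift of $\phi$.

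(b) In the linear case, the maps $x\mapsto sx+b$ are symmetries whose lifts act transitively on $\mathcal B$. Since $\mathcal A$ acts freely, there are no others.

Conversely, suppose that $\dim G=m+1$. All orbits in $\mathcal B$ are then open, so $G$ acts transitively. For each $u$, let $\phi_u$ be the symmetry with $\phi_u(u)=u$ and $\sigma(u)=1/2$. By \eqref{eq:slopes}, its derivative at $u$ is half the identity. Its links therefore satisfy $f_j'(v_j(u))=1/2$ for all $j\in\cC$. Let $W_u$ be the open set of points whose iterates under $\phi_u$ converge to $u$.

A smooth map of the line with derivative $1/2$ at a fixed point is locally smoothly conjugate to multiplication by $1/2$ \citep{sternberg}. So there are local links $\ell_j$ with $\ell_j\circ f_j=\ell_j/2$. The formula $\ell_j=2^n\ell_j\circ f_j^n$ extends them to intervals containing $v_j(W_u)$. The map $x=(\ell_j(v_j))_{j=1}^m$ satisfies $x\circ\phi_u=x/2$ and is a diffeomorphism near $u$. Hence it is a diffeomorphism from $W_u$ onto $\R^m$. For every $j\in\cC$, the function $k_j=\ell_j\circ v_j\circ x^{-1}$ satisfies $k_j(z)=2^nk_j(z/2^n)$. Letting $n\to\infty$ shows that $k_j$ is linear.

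It remains to show that $W_u=\cU$. Let $\bar u\in W_u$. On $W_u$, the map $x\mapsto(x+x(\bar u))/2$ is a symmetry of the restricted model. Its lift agrees with the lift of $\phi_{\bar u}$ at $(\bar u,1)$. Both lifts commute with the flows of the $X_a$, so the set on which they agree is open and closed in $W_u\times(0,\infty)$. Thus $\phi_{\bar u}$ equals this map on $W_u$, and it follows that $W_{\bar u}=W_u$. The open sets $W_u$ therefore partition the connected set $\cU$, so $W_u=\cU$.

(c) We first note that
\begin{equation}\label{eq:edge}
\text{for each $p\in\overline\cU$, we have $v_j(p)\in I_j$ for all but at most one $j$.}
\end{equation}
Indeed, if $v_j(p)$ is an endpoint of $I_j$, then $p$ is a boundary point and $\nabla v_j(p)$ is normal to the boundary. No two gradients are parallel, because $m\ge2$.

Write $\asymp$ for equality up to factors that are bounded uniformly over points and over $\phi\in G$. The $|a_j|$ are bounded above and away from zero, so \eqref{eq:slopes} gives $f_j'(v_j(u))\asymp\sigma(u)$ for $j\le m$. Hence $\sigma(u)\asymp\sigma(\bar u)$ whenever $v_j(u)=v_j(\bar u)$ for some $j\le m$.

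Any two points of a coordinate box for $(v_1,\dots,v_m)$ are joined by two such steps, one fixing $v_1$ and one fixing $v_2$. By connectedness, $\sigma(u)\asymp\sigma(\bar u)$ on each compact subset of $\cU$. By \eqref{eq:edge} and the compactness of $\overline\cU$, every point of $\cU$ is one step from a fixed compact subset of $\cU$. So the comparison holds on all of $\cU$.

Each $f_j$ maps the bounded interval $I_j$ onto itself, so $f_j'=1$ somewhere. It follows that $f_j'\ge\kappa$ for $j\le m$, where $\kappa>0$ does not depend on $\phi$. Applying this to $\phi^n$ gives
\[
\kappa\,|f_j(z)-z|\le|f_j^{n+1}(z)-f_j^n(z)|\longrightarrow0,
\]
since $f_j^n(z)$ is monotone and bounded. So $f_j$ is the identity. The labeling of $\cC$ was arbitrary and $v$ is injective, so $\phi$ is the identity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
In both cases, every link $f_j$ from $I_j$ onto itself belongs to some symmetry. The corresponding effect is
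\[
E[(2T-1)Y_j]+\pi_0E[h_{j1}(f_j(V_j))\mid T=0]-\pi_1E[h_{j0}(f_j^{-1}(V_j))\mid T=1].
\]
Use links that equal the identity outside a compact subinterval, and when $c=m$ take the other links to be the identity. The signals of the order controls then remain integrable. The statement concerns $\tau_j$ alone, so we do not require counterfactual means to exist for outcomes outside $\cC$.

These links form a convex set, and the effect is continuous along segments. Its range is therefore an interval. Take a sequence with $f_j(z)\ge z$, $f_j(z)\to\sup I_j$ and $f_j^{-1}(z)\to\inf I_j$ for every $z$. By Fatou's lemma, the effect tends to the upper endpoint. The lower endpoint is symmetric.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable} and Corollary \ref{cor:rate}}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Write $\bar v=g\circ v$. Suppose that the inequality fails. Then there are $f^{(n)}\in\mathcal F_L$ with $d_n/e_n\to0$, where $e_n>0$ is the left side of \eqref{eq:stable} and $d_n$ is the sum of the two norms on the right. Since $e_n\le d_n+|\cU|^{1/2}\operatorname{diam}M_1$, the $e_n$ are bounded and $d_n\to0$. Along a subsequence, $f^{(n)}$ and its inverse converge locally uniformly to some $f\in\mathcal F_L$ and its inverse. Then $f(M_0)=M_1$.

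\emph{Step 1: $f=g$ on $\overline I$.} The map $\phi=\bar v^{-1}\circ f\circ v$ is a locally Lipschitz homeomorphism of $\cU$. So \eqref{eq:slopes} holds almost everywhere, for any choice of $m+1$ indices. For $i\ne j$, it gives
\[
f_i'(v_i(u))=r_{ij}(u,\phi(u))\,f_j'(v_j(u))\quad\text{almost everywhere},
\]
with $r_{ij}$ smooth. Choose local coordinates that include $v_i$ and $v_j$, and restrict to a line on which only $v_i$ varies and the identity holds almost everywhere. On this line $f_j'(v_j)$ is constant. Thus, if $\phi$ is $C^k$, every $f_i$ is $C^{k+1}$ on $I_i$, and then so is $\phi$. By induction the $f_i$ are links and $\phi\in G$. Theorem \ref{thm:region}(c) shows that $\phi$ is the identity. Hence $f^{(n)}-g\to0$ uniformly on $\overline I$.

\emph{Step 2: linearization.} Let $\xi^{(n)}=(f^{(n)}-g)/e_n$, so that $\sum_j\|\xi_j^{(n)}(v_j)\|^2=1$. For $D\subset\cC$ of size $m+1$, let $a(u)\in\R^c$ hold the coefficients of the relation \eqref{eq:normal} for $\bar v_D$, with zeros outside $D$. This vector is normal to $M_1$ at $\bar v(u)$. By Taylor's theorem and compactness, $|a(u)^\top(y-\bar v(u))|\le K_1|y-\bar v(u)|^2$ for all $y\in M_1$.

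For $z\in\R^c$, a point of $M_1$ nearest to $\bar v(u)+z$ lies within $2|z|$ of $\bar v(u)$. Hence
\[
|a(u)^\top z|\le K_2\big\{\dist(\bar v(u)+z,M_1)+|z|^2\big\}.
\]
Taking $z=(f^{(n)}-g)(v(u))$ gives
\begin{equation}\label{eq:small}
\Big\|\sum_{j\in D}a_j\,\xi_j^{(n)}(v_j)\Big\|\le K_2\Big(\frac{d_n}{e_n}+\sup_{\overline I}|f^{(n)}-g|\Big)\longrightarrow0.
\end{equation}

\emph{Step 3: the weak limit is zero.} Let $p_j$ and $p_{ij}$ be the densities of $v_j$ and $(v_i,v_j)$ under the uniform law on $\cU$. These maps are submersions near $\overline\cU$. So $p_{ij}$ is bounded, and $p_j$ is bounded away from zero on compact subsets of $I_j$. Along a subsequence, $\xi_j^{(n)}$ converges weakly in $L^2(p_j)$ to some $\xi_j$. By \eqref{eq:small}, $\sum_{j\in D}a_j\xi_j(v_j)=0$ almost everywhere, for every $D$.

Fix $i\in D$ and local coordinates $(x,y)\in\R\times\R^{m-1}$ with $x=v_i$. For a smooth $\eta$ with small support and integral one,
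\[
\xi_i(x)=-\sum_{j\in D\setminus\{i\}}\int\eta(y)\,\frac{a_j}{a_i}(x,y)\,\xi_j(v_j(x,y))\,dy\quad\text{for almost every }x.
\]
In the $j$th integral, $v_j$ can replace one of the variables $y$, because $dv_j$ is not a multiple of $dv_i$. After this change, $x$ enters only through smooth factors. So $\xi_i$ has a smooth version.

Define a vector field $X$ by $X\bar v_j=\xi_j(v_j)$ for $m$ of the indices. The relations for the sets $D$ extend this equation to every $j\in\cC$. Then $Xv_j=(\xi_j/g_j')(v_j)$, and Lemma \ref{lem:linear}(i) gives $X=0$. Thus every $\xi_j$ is zero.

\emph{Step 4: compactness.} Fix $i\ne j$. By \eqref{eq:edge}, there is a $\kappa>0$ such that $\max(p_i,p_j)\ge\kappa$ almost everywhere on the set where $p_{ij}>0$. Therefore
\[
\iint\frac{p_{ij}^2}{p_ip_j}\le\frac{\sup p_{ij}}{\kappa}\iint\Big(\frac{p_{ij}}{p_i}+\frac{p_{ij}}{p_j}\Big)=\frac{\sup p_{ij}}{\kappa}\big(|I_i|+|I_j|\big)<\infty.
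\]
So the bilinear form $(\xi,\zeta)\mapsto\int a_ia_j\,\xi(v_i)\zeta(v_j)\,du$ is Hilbert--Schmidt on $L^2(p_i)\times L^2(p_j)$. It tends to zero along weakly null sequences. Expanding the square in \eqref{eq:small} now gives $\sum_{j\in D}\|a_j\xi^{(n)}_j(v_j)\|^2\to0$. The $|a_j|$, $j\in D$, are bounded away from zero, and $D$ was arbitrary. This contradicts the normalization in Step 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Let $\Delta(f)$ be the criterion that defines $\hat g$, and let $\delta=\max_tW_2(\hat\nu_t,\nu_t^\cC)$. The criterion is continuous under locally uniform convergence in $\mathcal F_L$ and tends to infinity with $|f(0)|$, so a minimizer exists.

We have $g_\#\nu_0^\cC\le\Lambda\nu_1^\cC$. Reweight an optimal coupling of $\nu_1^\cC$ and $\hat\nu_1$ by the density of $g_\#\nu_0^\cC$ with respect to $\nu_1^\cC$. Its second marginal $\rho$ satisfies $\rho\le\Lambda\hat\nu_1$ and $W_2(g_\#\nu_0^\cC,\rho)\le\sqrt\Lambda\,\delta$. Arguing in the same way for $g^{-1}$ gives
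\[
\Delta(\hat g)\le\Delta(g)\le2(L+\sqrt\Lambda)\delta.
\]
The function $\dist(\cdot,M_1)$ is $1$-Lipschitz, and its $L^2(\rho)$ norm is at most $\sqrt\Lambda\,\delta$ for every $\rho\le\Lambda\hat\nu_1$. Its norm under $\hat g_\#\nu_0^\cC$ is therefore at most $L\delta+\Delta(\hat g)+\sqrt\Lambda\,\delta$. The same bound holds with the arms exchanged.

Theorem \ref{thm:stable} and the density bounds give $\|\hat g(v)-g(v)\|=O(\delta)$. Moreover, $|\hat g^{-1}(g(v))-v|\le L|\hat g(v)-g(v)|$. Finally, the integrands in $\hat\tau_\cC$ are $(L+1)$-Lipschitz, so replacing $\hat\nu_t$ by $\nu_t^\cC$ changes $\hat\tau_\cC$ by at most $(L+1)\delta$. Together these bounds prove the claim.
\end{proof}

\end{document}
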